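\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mat}[1]{\bm{\mathrm{#1}}}
\newcommand{\X}{\mat{X}}
\newcommand{\Y}{\mat{Y}}
\newcommand{\Z}{\mat{Z}}
\newcommand{\G}{\mat{G}}
\newcommand{\A}{\mat{A}}
\newcommand{\U}{\mat{U}}
\newcommand{\V}{\mat{V}}
\newcommand{\W}{\mat{W}}
\newcommand{\Pm}{\mat{P}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}_{\Omega}}
\newcommand{\FN}[1]{\|#1\|_F}
\newcommand{\TN}[1]{\|#1\|_2}
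\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Element-wise Sampling Is No Worse than Gaussian Noise:\\
The Exact Threshold for Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For an arbitrary matrix $\X\in\R^{m\times n}$ with $m\ge n$, we ask how many entries, sampled in proportion to their squares, are needed to learn its spectrum. We prove that, for every estimation problem with squared loss, $s$ samples are at least as useful as seeing all of $\X$ through Gaussian noise of variance $\FN{\X}^2/s$. We deduce that $r\sqrt{mn}+O(r^{3/2}\sqrt m/\epsilon+r^2/\epsilon^2)$ samples determine the singular value $\sigma_k$ within a factor $1\pm\epsilon$, where $r=\FN{\X}^2/\sigma_k^2$. All three terms are necessary, and the leading constant $1$ is optimal. We also find the exact asymptotic minimax error for the leading pair of singular vectors. For moderate stable rank, this error and the threshold for $\sigma_1$ are attained in polynomial time.
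\end{abstract}

\section{Introduction}

Achlioptas and McSherry~\cite{AM07} introduced element-wise sampling as a way to compute the leading singular values and vectors of a large matrix. Their guiding idea was that sampling in proportion to squared entries should act like adding Gaussian noise. Small entries spoil the analogy, because they become huge when they are sampled and rescaled. Drineas and Zouzias~\cite{DZ11} deleted them, the distributions of~\cite{AKL13,BKKS21} are built from absolute values, and Kundu and Drineas~\cite{KD14} mixed squares with absolute values. All these papers bound the spectral norm of the sampling error. Combined with Weyl's inequality, the bound of~\cite{KD14} gives $\sigma_k$ within $1\pm\epsilon$ from $O(rm\ln m/\epsilon^2)$ samples. The bounds of~\cite{AKL13,BKKS21} are better for numerically sparse matrices, but not in the worst case.

We determine how many samples the spectral problem itself requires. Theorem~\ref{thm:gauss} shows that the Gaussian analogy is an exact inequality, valid for every matrix and every sample size, once the samples are decoded in the right way. Theorems~\ref{thm:values} and~\ref{thm:lower} then give the sample complexity of singular values. The logarithm disappears, $m$ becomes $\sqrt{mn}$, and the leading term has constant $1$ and does not depend on $\epsilon$. Theorem~\ref{thm:vectors} treats singular vectors, and Theorem~\ref{thm:time} treats running time.

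The closest earlier results concern uniform sampling. Bordenave, Coste and Nadakuditi~\cite{BCN20} found detection thresholds for very sparse samples, and Stephan and Zhu~\cite{SZ24} reached the scale $\sqrt{mn}$ for long matrices. Both assume low (stable) rank, incoherent singular vectors and bounded entries, and their thresholds depend on the profile of the entries. Theorems~\ref{thm:gauss} and~\ref{thm:values} need none of these assumptions. Nonlinear decoding of sampled entries is also studied in~\cite{KO19,XY21}. Algorithms that read a whole random submatrix (see~\cite{MWW26} and its references) work in a different model, to which our lower bounds do not apply.

\section{Our Results}

\subsection{Notation}

Matrices and vectors are set in bold. Throughout, $\X\in\R^{m\times n}$ is nonzero and $m\ge n$. Its singular values are $\sigma_1\ge\dots\ge\sigma_n$, a leading pair of unit singular vectors is $\vu,\vv$, and its stable rank is $\sr(\X)=\FN{\X}^2/\sigma_1^2$. We write $\TN{\cdot}$ for the Euclidean and spectral norms and $\FN{\cdot}$ for the Frobenius norm. The $m\times n$ matrix $\G$ has independent standard Gaussian entries. The derivative in direction $\Z$ is $\partial_{\Z}$. The letter $C$ denotes an absolute constant that may change between occurrences, and all limits are taken as $n\to\infty$.

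\subsection{Algorithm}

Algorithm~\ref{alg:main} samples as in~\cite{KD14}, except that the number of trials is Poisson with mean $s$, and so is $s\pm O(\sqrt s)$. The new part is the decoding operator. If $\phi$ is the identity map, then $\T(\phi)=\sum_t\Z_t$ is the usual sparse sketch. For other $\phi$ the operator forms products of samples, but it never multiplies a sample by itself. This is why small entries do no harm.

\begin{algorithm}[h]
\caption{Element-wise sampling with multilinear decoding}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\X\in\R^{m\times n}$, a distribution $\{p_{ij}\}$ on its entries, and $s>0$.
\STATE Draw $N\sim\mathrm{Poisson}(s)$, then draw $N$ independent positions $(i_t,j_t)$ from $\{p_{ij}\}$.
\STATE \textbf{Output:} $\Omega=(\Z_1,\dots,\Z_N)$, where $\Z_t=\dfrac{\X_{i_tj_t}}{s\,p_{i_tj_t}}\,\mathbf e_{i_t}\mathbf e_{j_t}^T$.
\STATE \textbf{Decoding operator:} for smooth $\phi:\R^{m\times n}\to\R^d$, let $\T(\phi)=\Big[\prod_{t=1}^N(1+\partial_{\Z_t})\,\phi\Big](\mat 0)$.
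\end{algorithmic}
\end{algorithm}

Our upper bounds assume that, for some $\beta\in(0,1]$,
\begin{equation}\label{eqn:prob}
p_{ij}\ge\beta\,\frac{\X_{ij}^2}{\FN{\X}^2}\quad\text{for all }i,j,
\qquad\text{and we set}\qquad \nu=\frac{\FN{\X}^2}{\beta s}.
\end{equation}
The mixed distribution of~\cite{KD14} satisfies this with $\beta=1/2$. Our estimators see $\X$ only through $\Omega$ and the number $\nu$.

\begin{theorem}\label{thm:gauss}
Assume~\eqref{eqn:prob}. Let $\psi:\R^{m\times n}\to\R^d$ be any measurable function of at most polynomial growth, and let $\phi(\A)=\E\,\psi(\A+\sqrt\nu\,\G)$. Then $\T(\phi)$ and $\psi(\X+\sqrt\nu\,\G)$ have the same mean, and for every $\z\in\R^d$,
$$\E\TN{\T(\phi)-\z}^2\le\E\TN{\psi(\X+\sqrt\nu\,\G)-\z}^2 .$$
Equality holds if $\beta=1$ and $\X$ has no zero entries.
\end{theorem}

The target $\z$ may be any function of $\X$. Thus every estimator for Gaussian noise yields an estimator for sampled entries whose mean squared error is no larger on any input. Our main application needs no gap between singular values.

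\begin{theorem}\label{thm:values}
Assume~\eqref{eqn:prob}. For each $k$ there is an estimator $\hat\sigma_k$ with the following property. Let $\epsilon,\delta\in(0,1)$, $r\ge\FN{\X}^2/\sigma_k^2$ and $r_\delta=r+1/\delta$. If
\begin{equation}\label{eqn:s}
s\ge\frac r\beta\left(\sqrt{mn}+C\,\frac{\sqrt{m\,r_\delta}}{\epsilon}+C\,\frac{r_\delta}{\epsilon^2}\right),
\end{equation}
then $|\hat\sigma_k-\sigma_k|\le\epsilon\sigma_k$ with probability at least $1-\delta$.
\end{theorem}

For $k=1$ we may take $r$ to be the stable rank. Solving~\eqref{eqn:s} for $\epsilon$ shows that the error is already very small just above the leading term.

\begin{corollary}\label{cor:sr}
Let $\beta=1$, $\eta\in(0,1)$ and $s\ge(1+\eta)\sqrt{mn}\,\sr(\X)$. With probability at least $1-\delta$, the relative error of $\hat\sigma_1$ is at most $C\eta^{-1}\sqrt{(\sr(\X)+1/\delta)/n}$, provided that this quantity is less than one.
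\end{corollary}

Our lower bounds use sign matrices, whose entries are $\pm1$. On such matrices the distributions of~\cite{AM07,DZ11,AKL13,KD14,BKKS21} are all uniform.

\begin{theorem}\label{thm:lower}
Consider any estimator of $\sigma_1$ from uniform samples of a sign matrix with $\sr(\X)\le r$.

\textbf{(i)} Let $m,n$ be powers of two, $\epsilon\le1/10$ and $C\le r\le\epsilon n/C$. If the relative error is at most $\epsilon$ with probability $0.9$ on every such matrix, then
$s\ge\frac rC\big(\sqrt{mn}+\sqrt{mr}/\epsilon+r/\epsilon^2\big)$.

\textbf{(ii)} Fix $\eta\in(0,1/2)$, and let $10/\eta\le r=o(n)$ and $s\le(1-\eta)\,r\sqrt{mn}$. Then on some such matrix the relative error exceeds $\eta/20$ with probability bounded away from zero.
\end{theorem}

For singular vectors we obtain the whole error curve. Fix $\zeta\ge1$, $\lambda>0$ and $\xi\in(0,1)$, and let
$$c(\lambda)=\frac{\max\{1-\lambda^{-2},0\}}{\sqrt{(1+\zeta/\lambda)(1+1/(\zeta\lambda))}} .$$

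\begin{theorem}\label{thm:vectors}
Let $\beta=1$, $m/n\to\zeta^2$, $1\le r=o(n)$ and $s/(r\sqrt{mn})\to\lambda$. Let $\mathcal C$ be the class of $m\times n$ matrices with $\sr(\X)\le r$ and $\sigma_2\le\xi\sigma_1$. Then, with the infimum taken over all estimators,
$$\inf_{\hat{\mat M}}\ \sup_{\X\in\mathcal C}\ \E\FN{\hat{\mat M}-\vu\vv^T}^2\le1-c(\lambda)^2+o(1).$$
If also $r/\ln^2n\to\infty$, then the left side converges to $1-c(\lambda)^2$.
\end{theorem}

For square matrices and $\lambda\ge1$ the limit is $1-(1-1/\lambda)^2$. We do not claim that $\T(\phi)$ can be computed efficiently for general $\phi$, or for the $\phi$ used in Theorem~\ref{thm:values}. However, both sharp constants can be reached efficiently.

\begin{theorem}\label{thm:time}
The following can be done from $\Omega$ by randomized algorithms that use polynomially many arithmetic operations. The exponent depends on the fixed parameters.

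\textbf{(i)} Fix $\epsilon\in(0,1)$, assume~\eqref{eqn:prob}, and let $\sr(\X)\ln^6m=o(n)$ and $\beta s\ge\sqrt{mn}\,\sr(\X)$. Then $\sigma_1$ can be estimated within $1\pm\epsilon$ with probability $1-o(1)$.

\textbf{(ii)} If $r\le n^{0.49}$, the upper bound of Theorem~\ref{thm:vectors} can be attained.
\end{theorem}

\section{Proof of Theorem~\ref{thm:gauss}}

The proof matches the classical Charlier expansion for Poisson variables with the Hermite expansion for Gaussian ones. Kunisky~\cite{Kun21} used such expansions to compare low-degree tests across noise models. Operators of the form $\prod_t(1\pm\partial_t)$ are familiar from~\cite{MSS15}.

Index the entries by $e=(i,j)$. Put $w_e=\X_e/(sp_e)$ and $V_e=sp_ew_e^2$, both zero if $p_e=0$. By~\eqref{eqn:prob}, $V_e\le\nu$. Below, $\alpha$ ranges over multi-indices.

\begin{lemma}\label{lem:charlier}
Suppose that $\phi$ extends to an entire function and that the sum below is finite. Then $\E\,\T(\phi)=\phi(\X)$ and
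$$\E\TN{\T(\phi)}^2=\sum_\alpha\frac{V^\alpha}{\alpha!}\,\TN{\partial^\alpha\phi(\X)}^2 .$$
\end{lemma}

\begin{proof}
Let $N_e$ be the number of times that $e$ is drawn. The $N_e$ are independent Poisson variables with means $sp_e$. Let $Q_\alpha$ be the result of applying $\T$ to the monomial $\A\mapsto(\A-\X)^\alpha$, so $Q_0=1$. Applying $\T$ to $\A\mapsto\exp\langle\y,\A-\X\rangle$ gives
$$F(\y):=\sum_\alpha Q_\alpha\frac{\y^\alpha}{\alpha!}=\prod_e(1+w_ey_e)^{N_e}\exp(-y_e\X_e).$$
Since $\E\,t^{N_e}=\exp(sp_e(t-1))$ and $sp_ew_e=\X_e$, we have
$$\E\,F(\y)F(\y')=\exp\Big(\sum_eV_e\,y_ey'_e\Big).$$
Poisson variables have all exponential moments, so we may compare coefficients. We find that the $Q_\alpha$ are orthogonal and that $\E\,Q_\alpha^2=\alpha!\,V^\alpha$.

The Taylor series of $\phi$ about $\X$ converges at $\mat 0$ together with all its derivatives. Hence $\T(\phi)=\sum_\alpha\partial^\alpha\phi(\X)\,Q_\alpha/\alpha!$ for every outcome $\Omega$. By assumption this orthogonal series also converges in $L^2$, and both claims follow.
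\end{proof}

Now let $\phi$ be as in Theorem~\ref{thm:gauss}, and let $\Y=\X+\sqrt\nu\,\G$. Shifting the Gaussian density gives
$$\phi(\X+\A)=\E\Big[\psi(\Y)\exp\Big(\frac{\langle\A,\G\rangle}{\sqrt\nu}-\frac{\langle\A,\A\rangle}{2\nu}\Big)\Big].$$
So $\phi$ is entire. The exponential is the generating function of the Hermite polynomials $H_\alpha$, and therefore $\nu^{|\alpha|/2}\partial^\alpha\phi(\X)=\E[\psi(\Y)H_\alpha(\G)]$. By Parseval's identity,
$$\E\TN{\psi(\Y)}^2=\sum_\alpha\frac{\nu^{|\alpha|}}{\alpha!}\,\TN{\partial^\alpha\phi(\X)}^2 .$$
This sum dominates the one in Lemma~\ref{lem:charlier} term by term. The two agree if all $V_e=\nu$, which is the case when $\beta=1$ and no entry vanishes. Applying this to $\psi-\z$ proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:values}}\label{sec:values}

Rescale so that $\nu=1$, and let $\Y=\X+\G$. Define
$$\theta=(mn)^{1/4},\qquad\Lambda(t)=\frac{\sqrt{(t^2+m)(t^2+n)}}{t}=\sqrt{t^2+m+n+\frac{mn}{t^2}}\qquad(t\ge\theta).$$
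The function $\Lambda$ is increasing. Since $mn/t^2\le\sqrt{mn}$,
\begin{equation}\label{eqn:crude}
\Lambda(t)\le\sqrt{t^2+m}+\sqrt n\le t+2\sqrt m .
\end{equation}
For fixed rank, $\Lambda(\sigma_k)$ is the known limiting position of $\sigma_k(\Y)$~\cite{BN12}; see~\cite{BCSH24} for non-asymptotic results of this type. We need an error of $O(\sqrt r)$ for every rank and shape, all the way down to $\theta$. We use three standard facts~\cite{AT07,DS01}.
\begin{itemize}
\item[(G1)] (Sudakov--Fernique) If two Gaussian processes have equal means, and every increment of the first has variance at most that of the same increment of the second, then the expected supremum of the first is at most that of the second.
\item[(G2)] If $\bm\Gamma$ is a standard Gaussian $\ell\times k$ matrix with $\ell\ge k$ and $\mat M$ is fixed, then $\E\,\sigma_k(\bm\Gamma)\ge\sqrt\ell-\sqrt k$ and $\E\TN{\mat M\bm\Gamma}\le\FN{\mat M}+\sqrt k\,\TN{\mat M}$.
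\item[(G3)] A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$.
\end{itemize}

\begin{lemma}\label{lem:up}
If $\tau\ge\max\{\sigma_k,\theta\}$ and $\FN{\X}^2\le r\tau^2$, then $\E\,\sigma_k(\Y)\le\Lambda(\tau)+\sqrt{2r}$.
\end{lemma}

\begin{proof}
Let $\X_{k-1}$ be a best approximation of $\X$ of rank $k-1$. Since $\sigma_k(\Y)\le\TN{\X-\X_{k-1}+\G}$, we may assume $k=1$. Let $\z=(\x,\y)$ range over pairs of unit vectors, and let $\mathbf g$ be standard Gaussian in $\R^{m+n}$. Since $\FN{\x\y^T-\x'\y'^T}\le\TN{\z-\z'}$, (G1) gives
$$\E\TN{\Y}\le\E\max_{\z}\big(\x^T\X\y+\mathbf g^T\z\big).$$
Take $t_1,t_2>0$ with $t_1t_2=t^2>\tau^2$. The matrix
$\mat K=\left(\begin{smallmatrix}t_1\mat I&-\X\\-\X^T&t_2\mat I\end{smallmatrix}\right)$
is positive definite, and
$$\x^T\X\y+\mathbf g^T\z=\tfrac12(t_1+t_2)-\tfrac12\z^T\mat K\z+\mathbf g^T\z\le\tfrac12\big(t_1+t_2+\mathbf g^T\mat K^{-1}\mathbf g\big).$$
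With $S=\sum_i\sigma_i^2/(t^2-\sigma_i^2)$ we have $\tr\mat K^{-1}=\big(t_1(n+S)+t_2(m+S)\big)/t^2$. Taking expectations and optimizing the ratio $t_1/t_2$,
$$\E\TN{\Y}\le\frac{\sqrt{(t^2+m+S)(t^2+n+S)}}{t}\le\Lambda(t)+\frac{\Lambda(t)}{t^2}\,S .$$
Write $t^2=\tau^2+h$. Then $S\le r\tau^2/h$, $\Lambda(t)^2\le\Lambda(\tau)^2+h$ and $\Lambda(t)/t^2\le\Lambda(\tau)/\tau^2$. So the right side is at most $\Lambda(\tau)+h/(2\Lambda(\tau))+r\Lambda(\tau)/h$. Choose $h=\sqrt{2r}\,\Lambda(\tau)$.
\end{proof}

For the lower bound we reduce $\G$ to a band matrix, in the spirit of~\cite{BV16}.

\begin{lemma}\label{lem:down}
If $\sigma_k>\theta$ and $\FN{\X}^2\le r\sigma_k^2$, then $\E\,\sigma_k(\Y)\ge\Lambda(\sigma_k)-C\sqrt r$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_k$ and $\Lambda=\Lambda(\sigma)$, and note that $k\le r$. Assume first that $r\le n/16$. Let $J=\lfloor\sqrt{n/k}\rfloor\ge4$, so that $(J+2)k\le n/2$.

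\emph{A scalar problem.} Let $\mat L$ be the infinite matrix, indexed from $0$, whose nonzero entries are $\mat L_{00}=\sigma$, $\mat L_{j+1,j}=\sqrt m$ and $\mat L_{j,j+1}=\sqrt n$. Set
$$f_0=\sqrt{\sigma^2+n},\quad g_0=\sqrt{\sigma^2+m},\quad a=\frac{\sqrt m\,f_0}{\sigma g_0},\quad b=\frac{\sqrt n\,g_0}{\sigma f_0},\quad f_{j+1}=ag_j,\quad g_{j+1}=bf_j .$$
As $ab=\theta^2/\sigma^2<1$, both sequences are square summable and $g_{j+2}\le g_j$. Substitution gives $\mat L\mathbf g=\Lambda\mathbf f$ and $\mat L^T\mathbf f=\Lambda\mathbf g$. Hence $\TN{\mathbf f}=\TN{\mathbf g}$ and $\sum_{j\ge1}g_j^2=b^2\TN{\mathbf g}^2$. Let $\bar{\mathbf g}$ keep only the coordinates $0,\dots,J$ of $\mathbf g$. From $\mat L^T\mat L\mathbf g=\Lambda^2\mathbf g$ we get
$$\TN{\mat L\bar{\mathbf g}}^2=\Lambda^2\TN{\bar{\mathbf g}}^2-\sqrt{mn}\,(g_{J-1}g_{J+1}+g_Jg_{J+2})\ge\Big(\Lambda^2-\frac{2\sqrt{mn}}{J}\Big)\TN{\bar{\mathbf g}}^2,$$
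because $g_{J-1}^2+g_J^2\le(2/J)\TN{\bar{\mathbf g}}^2$. Let $\y$ and $\x$ be the unit vectors along $\bar{\mathbf g}$ and $\mat L\bar{\mathbf g}$. They are nonnegative. Since $\Lambda\ge\sqrt m$,
\begin{equation}\label{eqn:scalar}
\x^T\mat L\y\ge\Lambda-\frac{2\sqrt n}{J}\ge\Lambda-4\sqrt k,\qquad\quad\sum_{j\ge1}y_j^2\le b^2\le\frac{n}{\sigma^2}+\frac{mn}{\sigma^4}\le\frac{2\theta^2}{\sigma^2}.
\end{equation}

\emph{Band reduction.} Let $\U_0,\V_0$ hold the first $k$ left and right singular vectors of $\X$, and write $\X=\U_0\bm\Sigma\V_0^T+\X'$, where $\bm\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$. Let $\bm\Pi_j$ and $\bm\Pi'_j$ project onto the orthogonal complements of $\U_0,\dots,\U_j$ and of $\V_0,\dots,\V_j$. For $j=0,\dots,J$ define the next frames by the polar decompositions
$$\bm\Pi_j\G\V_j=\U_{j+1}\A_j,\qquad\bm\Pi'_j\G^T\U_j=\V_{j+1}\mat B_j,$$
where $\A_j,\mat B_j$ are positive definite $k\times k$ matrices. Then $\U_{j+1}^T\G\V_j=\A_j$, $\U_j^T\G\V_{j+1}=\mat B_j$, and $\U_i^T\G\V_j=\mat 0$ for $|i-j|>1$.

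By induction, $\bm\Pi_j\G\bm\Pi'_j$ is standard Gaussian between the ranges of the two projections, conditionally on steps $0,\dots,j$. So the two matrices decomposed in step $j$ are standard Gaussian with $m-(j+1)k$ and $n-(j+1)k$ rows, and $\U_j^T\G\V_j$ is standard Gaussian too. Since $(J+1)k\le2\sqrt{nk}$, (G2) gives
$$\E\,\lambda_{\min}(\A_j)\ge\sqrt m-3\sqrt k,\qquad\E\,\lambda_{\min}(\mat B_j)\ge\sqrt n-3\sqrt k,\qquad\E\TN{\U_j^T\G\V_j}\le2\sqrt k .$$
The matrices $\U=\sum_jx_j\U_j$ and $\V=\sum_jy_j\V_j$ have orthonormal columns, so $\sigma_k(\Y)$ is at least the minimum of $\z^T\U^T\Y\V\z$ over unit $\z\in\R^k$. Each of $\sum x_{j+1}y_j$, $\sum x_jy_{j+1}$ and $\sum x_jy_j$ is at most $1$. Expanding in blocks therefore gives
\begin{equation}\label{eqn:blocks}
\E\,\sigma_k(\Y)\ge\x^T\mat L\y-8\sqrt k-\E\TN{\U^T\X'\V}.
\end{equation}

\emph{The remainder.} Let $\tilde\U,\tilde\V$ be $\sum_{j\ge1}x_j\U_j$ and $\sum_{j\ge1}y_j\V_j$, scaled to have orthonormal columns. Their joint law is invariant under separate rotations of the complements of $\U_0$ and $\V_0$. So they are independent uniform frames in these complements.

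A standard Gaussian $(m-k)\times k$ matrix $\bm\Gamma$ is a uniform frame times an independent positive definite factor. The mean of that factor is $\mu\mat I$ with $\mu\ge\sqrt{m-k}-\sqrt k\ge\sqrt m/2$. The same holds for an independent $(n-k)\times k$ matrix $\bm\Gamma'$, with $n$ in place of $m$. Regard $\X'$ as a map between the two complements. By Jensen's inequality and two uses of (G2),
$$\E\TN{\tilde\U^T\X'\tilde\V}\le\frac{4}{\sqrt{mn}}\,\E\TN{\bm\Gamma^T\X'\bm\Gamma'}\le\frac{4}{\theta^2}\big(2\sqrt k\,\FN{\X'}+k\TN{\X'}\big)\le\frac{12\,r\sigma}{\theta^2}.$$
With~\eqref{eqn:scalar} this gives $\E\TN{\U^T\X'\V}\le17r/\theta\le5\sqrt r$, which proves the lemma for $r\le n/16$.

If $r>n/16$, then by~\eqref{eqn:crude} it suffices to show $\E\,\sigma_k(\Y)\ge\sqrt{\sigma^2+m}-C\sqrt k$. For $m\ge2k$ this is~\eqref{eqn:blocks} with $\y=(1,0,\dots)$ and $\x$ along $\mat L\y$; only $\U_0,\U_1,\V_0$ are used, and $\X'\V=\mat 0$. For $m<2k$ it follows from $\E\,\sigma_k(\Y)\ge\sigma-\E\TN{\G}\ge\sigma-2\sqrt m$.
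\end{proof}

We now apply Theorem~\ref{thm:gauss} to the $1$-Lipschitz function $\psi(\A)=\sigma_k(\A)$. Let $\hat\sigma_k$ be the $t\ge\theta$ for which $\Lambda(t)$ is closest to $\T(\phi)$. Write $\sigma=\sigma_k$ and $h=\sigma^2-\theta^2$. Since $\nu=1$ we have $\sigma^2\ge\beta s/r$, so~\eqref{eqn:s} gives
\begin{equation}\label{eqn:h}
h\ge C\sqrt{m\,r_\delta}/\epsilon+Cr_\delta/\epsilon^2 .
\end{equation}
By Lemmas~\ref{lem:up} and~\ref{lem:down}, the mean of $\T(\phi)$ is $\Lambda(\sigma)\pm O(\sqrt r)$. By (G3) its variance is at most $1$. Chebyshev's inequality shows that, with probability at least $1-\delta$, $|\Lambda(\hat\sigma_k)-\Lambda(\sigma)|\le\Delta$ for some $\Delta=O(\sqrt{r_\delta})$.

Suppose that on this event $|\hat\sigma_k-\sigma|>\epsilon\sigma$. Then one of $t=(1\pm\epsilon)\sigma$ satisfies $t\ge\theta$ and $|\Lambda(t)-\Lambda(\sigma)|\le\Delta$. Using~\eqref{eqn:crude} and $\sigma\le\sqrt h+\sqrt m$,
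$$\epsilon h\le|t^2-\sigma^2|\Big(1-\frac{\theta^4}{t^2\sigma^2}\Big)=|\Lambda(t)^2-\Lambda(\sigma)^2|\le\Delta\,\big(3\sqrt h+7\sqrt m\big).$$
Thus $h\le\max\{36\Delta^2/\epsilon^2,\,14\Delta\sqrt m/\epsilon\}$. This contradicts~\eqref{eqn:h} when its constant is large enough.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We use the second moment method for a hidden rank-one matrix, as in~\cite{MNS15,LW16}. Given $\Pm\in[-1,1]^{m\times n}$, let $\X$ have independent $\pm1$ entries with mean $\Pm$. Let $\U,\V$ be fixed, each with orthonormal columns, and with $\ell$ columns in total. Hoeffding's inequality and a net argument give
\begin{equation}\label{eqn:noise}
\TN{\U^T(\X-\Pm)\V}\le C\sqrt\ell\quad\text{with probability at least }1-e^{-\ell}.
\end{equation}
In particular, $\TN{\X-\Pm}\le C\sqrt m$ with probability at least $1-e^{-m}$.

For inference about $\Pm$ we may assume that every sample carries a fresh sign of mean $\Pm_{ij}$. Indeed, the true experiment is obtained from this one by copying the first sign seen at a position to its later occurrences.

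\begin{lemma}\label{lem:chi}
Let all entries of $\Pm_0$ have absolute value $\kappa$, and let $0<\gamma\le1-\kappa$. Split the rows into $m'$ equal blocks and the columns into $n'$ equal blocks. Let $\va,\vb$ be independent uniform sign vectors that are constant on blocks. Let $R$ be the likelihood ratio of the samples under $\Pm=\Pm_0+\gamma\va\vb^T$ against $\Pm=\Pm_0$, and let $\E_0$ denote expectation under the latter. If
$$\omega:=\frac{s\gamma^2}{(1-\kappa^2)\sqrt{m'n'}}<1,\qquad\text{then}\qquad\E_0R^2\le(1-\omega^2)^{-1/2}.$$
\end{lemma}

\begin{proof}
Let $\va',\vb'$ be independent copies of $\va,\vb$. For one sample at $(i,j)$, the product of the two conditional likelihood ratios has mean $1+\gamma^2a_ib_ja'_ib'_j/(1-\kappa^2)$. Averaging over the position and over $N$ gives $\E_0R^2=\E\exp(\omega SS')$. Here $S$ and $S'$ are independent sums of $m'$ and $n'$ random signs, scaled to have variance one. Both are $1$-subgaussian, so this is at most $\E\exp(\omega^2S^2/2)\le(1-\omega^2)^{-1/2}$.
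\end{proof}

\emph{Part (ii).} Let all entries of $\Pm_0$ equal $\kappa=(1+\eta/100)/\sqrt r$. Take $\gamma=(1+\eta/5)/\sqrt r$, $m'=m$ and $n'=n$. Then $\omega\le e^{-\eta/3}$. With probability $1-o(1)$ we have $\sigma_1=(1+o(1))\kappa\sqrt{mn}$ under the null hypothesis, and $\sigma_1\ge\va^T\X\vb/\sqrt{mn}\ge(1-o(1))\gamma\sqrt{mn}$ under the alternative. In both cases $\sr(\X)\le r$. An estimator with relative error $\eta/20$ and failure probability $\delta$ therefore yields a test whose two error probabilities are at most $\delta'=\delta+o(1)$. By the Cauchy--Schwarz inequality, $(1-\delta')^2\le\delta'\,\E_0R^2$. So $\delta$ is bounded away from zero.

\emph{Part (i).} Let $q\in(r/16,r/8]$ be a power of two. Let $\Pm_0$ be one half of a $q\times q$ Hadamard matrix, with each entry repeated in an $(m/q)\times(n/q)$ block. Its $q$ nonzero singular values all equal $\tau=\frac12\sqrt{mn/q}$, and its singular spaces consist of the vectors that are constant on these blocks. We use three choices of parameters:
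$$(m',n',\gamma)=\big(m,\,n,\,2/\sqrt q\big),\qquad\big(m,\,q,\,2\sqrt{\epsilon/q}\big),\qquad\big(q,\,q,\,6\epsilon/\sqrt q\big).$$
The event $\va^T\Pm_0\vb\ge0$ has probability at least $1/2$. On it, $\Pm=\Pm_0+\gamma\va\vb^T$ has norm at least $(1+6\epsilon)\tau$ in each case. In the first, $\TN{\Pm}\ge4\tau-\tau$. In the second, $\TN{\Pm\vb}^2/n\ge(1+16\epsilon)\tau^2$. In the third, $\TN{\Pm}=\tau\TN{\mat I+12\epsilon\,\x\y^T}$ for unit vectors with $\x^T\y\ge0$, and the symmetric part of $\x\y^T$ has an eigenvalue of at least $1/2$.

Next let $\Pm$ be any of these matrices with $\TN{\Pm}\ge\tau$, including $\Pm_0$. Let $\U,\V$ be bases of its column and row spaces, whose dimension is at most $q+1$. Split $\X$ into four blocks along these spaces and their complements. Its norm lies between the norm of the first block and the norm of the $2\times2$ matrix of block norms. By~\eqref{eqn:noise}, with probability at least $0.99$ we have $\TN{\X-\Pm}\le\TN{\Pm}/2$ and
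$$\big|\sigma_1-\TN{\Pm}\big|\le\TN{\U^T(\X-\Pm)\V}+\frac{2\TN{\X-\Pm}^2}{\TN{\Pm}}\le\frac{Cq}{n}\,\TN{\Pm}\le\epsilon\TN{\Pm}.$$
This also gives $\sr(\X)\le4q/(1-\epsilon)^2\le r$.

Since $(1-\epsilon)^2(1+6\epsilon)>(1+\epsilon)^2$, the estimate exceeds $(1+\epsilon)^2\tau$ with probability at most $0.11$ under the null hypothesis and at least $0.445$ under the alternative. The total variation distance is thus at least $1/3$, so $\E_0R^2\ge13/9$. Lemma~\ref{lem:chi} forces $\omega\ge1/2$, that is, $s\ge\frac38\sqrt{m'n'}/\gamma^2$. The three choices give the three terms.\qed

\section{Proof of Theorem~\ref{thm:vectors}}

The lower bound uses the following case of a result of Miolane, in which both priors are Gaussian.

\begin{theorem}[\cite{Mio17}]\label{thm:miolane}
Let $\va\in\R^m$, $\vb\in\R^n$ and $\G$ be independent and standard Gaussian, let $m/n\to\zeta^2$, and let $t=\lambda/\sqrt{mn}$. For almost every $\lambda>0$,
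$$\frac1{mn}\,\E\big\|\E\big(\va\vb^T\mid\sqrt t\,\va\vb^T+\G\big)\big\|_F^2\to c(\lambda)^2 .$$
\end{theorem}

\emph{Upper bound.} Write $c=c(\lambda)$. If $\lambda\le1$, output zero. Otherwise rescale so that $\nu=1$, and let $\psi(\Y)=c\,\hat\vu\hat\vv^T$, where $\hat\vu,\hat\vv$ are leading singular vectors of $\Y=\X+\G$. Let $\varrho=(\hat\vu^T\vu)(\hat\vv^T\vv)$ and $t=(nr)^{1/4}$. Then $\TN{\Y-t\vu\vv^T}\ge\TN{\Y}-t\varrho$.

We have $\sigma_1\ge\sqrt{s/r}=(\sqrt\lambda+o(1))\theta$ and $t=o(\theta)$. So for large $n$ the matrix $\X-t\vu\vv^T$ has norm $\sigma_1-t>\theta$. The derivative
$$\Lambda'(x)=\frac{1-mn/x^4}{\sqrt{(1+m/x^2)(1+n/x^2)}}$$
is increasing. Hence Lemmas~\ref{lem:up} and~\ref{lem:down} give, uniformly over $\mathcal C$,
$$\E\,\varrho\ge\frac{\Lambda(\sigma_1)-\Lambda(\sigma_1-t)-C\sqrt r}{t}\ge\Lambda'\big(\sqrt{s/r}-t\big)-o(1)=c-o(1).$$
The squared error of $\psi$ has mean $1+c^2-2c\,\E\varrho\le1-c^2+o(1)$. Now apply Theorem~\ref{thm:gauss}.

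\emph{Lower bound.} We show that on a hard instance the samples are no \emph{better} than Gaussian noise. This is a channel universality argument, in the spirit of~\cite{DAM17}.

Let $\va,\vb$ be standard Gaussian, conditioned on the event $\mathcal E$ that all their entries are at most $2\sqrt{\ln m}$ in absolute value. Let $\Th=\va\vb^T$, and draw a sign matrix $\X$ with mean $\gamma\Th$, where $\gamma^2r$ decreases to $1$ sufficiently slowly. The assumption on $r$ gives $\max_{i,j}|\gamma\Th_{ij}|=o(1)$. By~\eqref{eqn:noise}, $\TN{\X-\gamma\Th}=o(\TN{\gamma\Th})$ with probability $1-o(1)$. So with probability $1-o(1)$ we have $\X\in\mathcal C$ and $\FN{\vu\vv^T-\Th/\sqrt{mn}}=o(1)$. We may assume that $\FN{\hat{\mat M}}\le1$. It then suffices to show that the posterior mean of $\Th$ given the samples has expected squared norm at most $(c^2+o(1))mn$. As in Section~\ref{sec:lower}, we give every sample a fresh sign.

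Suppose that we see a Poisson number of samples with mean $xmn/\gamma^2$, and also the matrix $\sqrt t\,\Th+\G$. Let $\bar\Th$ be the posterior mean. Let $K(x,t)$ be the Kullback--Leibler divergence between the law of these data and their law when $\Th=\mat 0$. Then
$$\partial_tK=\tfrac12\,\E\FN{\bar\Th}^2,\qquad\partial_xK=\gamma^{-2}\sum_{i,j}\E\,H(\gamma\bar\Th_{ij}),$$
where $H(z)$ is the divergence of a sign of mean $z$ from a uniform sign. The first identity is the I-MMSE formula~\cite{GSV05}. The second is the chain rule for the divergence, applied to one additional sample.

Since $z^2/2\le H(z)\le z^2/2+z^4$, we get $\partial_tK\le\partial_xK\le(1+\varepsilon_n)\,\partial_tK$ for all $x,t$, with $\varepsilon_n\to0$. Integrating along straight lines gives
$$K(x,0)\ge K(0,x),\qquad K(x,t)\le K\big(0,\,t+(1+\varepsilon_n)x\big).$$
Also $\partial_tK$ is nondecreasing in $t$, because more information cannot increase the posterior error. So for every $t>0$,
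\begin{equation}\label{eqn:K}
\partial_tK(x,0)\le\frac{K\big(0,\,t+(1+\varepsilon_n)x\big)-K(0,x)}{t}.
\end{equation}

For $t=O(1/n)$, removing the conditioning on $\mathcal E$ changes $K(0,t)$ by $o(n)$. To see this, write $K(0,t)=\frac t2\E\FN{\Th}^2-I$, where $I$ is the mutual information between $\Th$ and the data. Revealing whether $\mathcal E$ holds changes $I$ by at most $\ln2$. The complement of $\mathcal E$ has probability $o(1)$, and it contributes at most $\frac t2\E[\FN{\Th}^2\mathbf 1_{\mathcal E^c}]=o(n)$ to either term.

Our experiment has $x=s\gamma^2/(mn)=(\lambda+o(1))/\sqrt{mn}$. Take $t=\eta/\sqrt{mn}$ in~\eqref{eqn:K}, with $\eta>0$ fixed. Theorem~\ref{thm:miolane} and bounded convergence give
$$\limsup\frac{2\,\partial_tK(x,0)}{mn}\le\frac1\eta\int_\lambda^{\lambda+\eta}c(y)^2\,dy .$$
Letting $\eta\to0$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:time}}

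Let $D$ be the least odd integer above $D_0\ln m$, where $D_0$ is large in terms of the fixed parameters. Take $\phi(\A)=\A(\A^T\A)^{(D-1)/2}$. Then
$$\W:=\T(\phi)=\sum_{t_1,\dots,t_D\ \mathrm{distinct}}\Z_{t_1}\Z_{t_2}^T\Z_{t_3}\cdots\Z_{t_D}.$$
This resembles the self-avoiding walk estimators of~\cite{HS17,DHS20}, and like those papers we evaluate it by color coding~\cite{AYZ95}. Our walks may revisit rows and columns, which keeps $\W$ unbiased for coherent matrices.

\begin{lemma}\label{lem:color}
With $(2e)^D\,\mathrm{poly}(m,N)$ operations one can compute a random matrix with the same mean as $\W$, such that every linear functional of it has at most $1+1/n$ times the variance that it has for $\W$.
\end{lemma}

\begin{proof}
Give each sample one of $D$ colors, uniformly and independently. Let $\Y_i$ be $D$ times the sum of the samples of color $i$. Let $\W'$ be the average of $\Y_{\pi(1)}\Y_{\pi(2)}^T\cdots\Y_{\pi(D)}$ over all permutations $\pi$. Dynamic programming over sets of colors computes $\W'$ with $O(D2^D)$ matrix products. Any $D$ distinct samples get distinct colors with probability $D!/D^D$, so $\E(\W'\mid\Omega)=\W$.

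The $\Y_i$ are independent, with mean $\X$ and independent entries of variances $DV_e$. Moreover, $\W'$ is the symmetric multilinear form of $\phi$ evaluated at $\Y_1,\dots,\Y_D$. Expand it about $(\X,\dots,\X)$. The terms are uncorrelated, and there are $\binom Dj$ of order $j$. Each of these is $(D-j)!/D!$ times the $j$th derivative of $\phi$ at $\X$, applied to $j$ of the matrices $\Y_i-\X$. So for any linear functional, order $j$ contributes $D^j(D-j)!/D!\le e^D$ times what it contributes in Lemma~\ref{lem:charlier}. Averaging over $\lceil ne^D\rceil$ independent colorings proves the lemma.
\end{proof}

Now rescale so that $\sigma_1=1$, and put $r_0=\sr(\X)$ and $\rho=\nu\sqrt{mn}$. In part (i), $\rho\le1$. In part (ii) we may assume $\lambda>1$, and then $\rho\le1/\lambda+o(1)$.

\begin{lemma}\label{lem:walk}
In both parts, $\vu^T\W\vv$ has mean $1$ and variance $o(1)$, and $\E\FN{\W}^2\le(1+o(1))\sqrt{mn}$. In part (ii), $\E\FN{\W}^2\le c(\lambda)^{-2}+o(1)$.
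\end{lemma}

\begin{proof}
The mean is given by Lemma~\ref{lem:charlier}. For the second moments, replace every $V_e$ in that lemma by $\nu$ and expand the derivatives by the product rule. The result is a sum over the following diagrams.

Take two cycles with edges $0,\dots,D$, whose vertices are alternately row and column indices. Edges $1,\dots,D$ stand for the factors of $\phi$, and edge $0$ joins its two outer indices. A diagram matches $j\ge1$ edges of the first cycle with $j$ edges of the second. Matched edges share their row index and their column index, and each matched pair has weight $\nu$. Unmatched edges among $1,\dots,D$ carry $\X$, and all indices are summed over. For the variance of $\vu^T\W\vv$, both edges $0$ are unmatched and carry $\vu\vv^T$. For $\E\FN{\W}^2$, they are matched with each other and the total is divided by $\nu$.

\emph{The value of a diagram.} Deleting the matched edges cuts each cycle into $j$ arcs, some of which may be single vertices. The shared indices join these arcs into loops that alternate between the two cycles. A loop that contains an edge contributes a trace of absolute value at most $r_0$. A loop without edges contributes $m$ or $n$; say there are $a$ of the first kind and $b$ of the second. Put $g=j-a-b$.

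There are at most $j$ loops, so at most $g$ of them contain an edge. Also $a\le j/2$, since a row vertex that forms an arc by itself lies between two matched edges. So the absolute value of the diagram is at most
$$\nu^jm^an^br_0^g\le\rho^j(r_0/n)^g .$$

\emph{The number of diagrams.} The $j-g$ loops without edges use at most $j$ arcs of the first cycle. So at least $j-2g$ of them use just one arc of each cycle. Such a loop says that two edges meeting at a row (or column) vertex have partners that also meet at a row (or column) vertex. For $g\ge1$ the matched edges of the first cycle thus form at most $2g$ runs. The matching on a run is determined by its first edge, its length, and the partner of its first edge. Hence there are at most $(D+2)^{6g}$ diagrams with a given $g\ge1$. If $g=0$, then all edges are matched, and the partner of edge $0$ determines the diagram.

\emph{Summation.} Let $x=(D+2)^6r_0/n=o(1)$. In the variance of $\vu^T\W\vv$ edge $0$ is unmatched, so $g\ge1$, and the total is at most $\sum_{g\ge1}x^g=o(1)$. Since $\rho^j/\nu=\rho^{j-1}\sqrt{mn}$, we also get $\E\FN{\W}^2\le\sqrt{mn}\sum_{g\ge0}x^g$.

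In part (ii), the diagrams with $g\ge2$ contribute $O(nx^2)=o(1)$ to $\E\FN{\W}^2$. Those with $j=D+1$ contribute $O(n\rho^D)=o(1)$. Any other diagram has $g=1$ and a loop that contains an edge. It therefore has $j$ loops, each using one arc of each cycle. So its matched edges form a single run through edge $0$, and each is matched with its own copy. If this run extends $i$ edges past the row end of edge $0$ and $i'$ edges past its column end, the contribution is
$$\big(\nu^im^{\lceil i/2\rceil}n^{\lfloor i/2\rfloor}\big)\big(\nu^{i'}n^{\lceil i'/2\rceil}m^{\lfloor i'/2\rfloor}\big)\tr(\X^T\X)^{D-i-i'} .$$
The terms with $i+i'>D/2$ sum to $O(r_0D^2\rho^{D/2})=o(1)$. In the other terms the trace is at most $1+r_0\xi^{D-2}=1+o(1)$. Summing the geometric series and using $\nu\le r/s$,
$$\E\FN{\W}^2\le\frac{(1+m\nu)(1+n\nu)}{(1-mn\nu^2)^2}+o(1)\le c(\lambda)^{-2}+o(1).$$
This proves the lemma.
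\end{proof}

The bounds of Lemma~\ref{lem:walk} also hold for the matrix computed in Lemma~\ref{lem:color}, which we again call $\W$. There is an event $\mathcal A$ of probability $1-o(1)$ on which $\vu^T\W\vv\ge1-o(1)$.

For part (i), output $\FN{\W}^{1/D}$. With probability $1-o(1)$ we have $1/2\le\FN{\W}\le m$. For $D_0\ge2/\epsilon$ the output then lies in $[1-\epsilon,1+\epsilon]$.

For part (ii), output $c\,\W/\FN{\W}$ with $c=c(\lambda)$, or zero if $\W=\mat 0$. The ratio $\vu^T\W\vv/\FN{\W}$ is at least $-1$. By the Cauchy--Schwarz inequality,
$$\E\,\frac{\mathbf 1_{\mathcal A}}{\FN{\W}}\ge\frac{\mathbb P(\mathcal A)^2}{\E\FN{\W}}\ge c-o(1).$$
So the ratio has mean at least $c-o(1)$, and the mean squared error is at most $1-c^2+o(1)$. Both outputs scale correctly with $\X$, so neither algorithm needs to know $\sigma_1$.\qed

\end{document}
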